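# TOWER-TYPE LOWER BOUNDS AND A SHARP STEPSIZE THRESHOLD FOR THE BARRIER-FREE AFFINE SCALING SUBGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The affine scaling subgradient method of Frenk, Sturm and Zhang minimizes a convex function over a polytope, with a logarithmic barrier term added to the objective. We study the cost of dropping this term. The method starts at the analytic center and uses stepsizes $t_k=ck^{-a}$ for large $k$, where $c>0$ and $0<a<1$. Without the barrier term, the worst-case number of iterations needed for relative accuracy $\epsilon$ in $n$ variables is polynomial in $n$ and $1/\epsilon$ if and only if $a>1/2$, or $a=1/2$ and $c<1$. In the latter case the best exponent of $1/\epsilon$ valid for all $n$ is $2/(1-c^2)$, up to logarithmic factors. For fixed small $\epsilon$, the number of iterations is at least doubly exponential in $n$ if $a=1/2$ and $c>1$. If $a<1/2$, it is a tower of exponentials of height between $\Omega(n)$ and $O(n^2)$. With a suitable barrier parameter it is polynomial for all $a$ and $c$.

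**Key words:** Nondifferentiable convex programming, affine scaling, subgradient method, iteration complexity, lower bound.

**AMS subject classification:** 90C25, 90C51, 90C60.

## 1 Introduction

We are concerned with the convex program

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } Ax=b,\ x\ge 0,$$

where $f:\Re^n\to\Re$ is convex but need not be differentiable, and the feasible set $F$ is bounded and contains a positive vector.

Frenk, Sturm and Zhang [10], extending Sturm and Zhang [17], solve (P) by taking the subgradient steps of Shor [16] in the ellipsoids of Dikin [7]. They add a logarithmic barrier term to $f$, and prove that the best recorded values of the modified objective converge to its minimum for all diminishing, nonsummable stepsizes. They give no rate, and they ask what happens when the barrier term is left out.

Several related methods have been analyzed since. Nesterov's barrier subgradient method [15] has polynomial complexity, but it solves an auxiliary barrier problem in each iteration. De Marchi, Malitsky and Taylor [6] give sharp rates for mirror descent with a logarithmic barrier, using either proximal steps or relative smoothness. Explicit steps in the barrier metric were studied by Bomze et al. [4] for smooth objectives, and asymptotically by Ding and Toh [9] for nonsmooth ones.

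There are also negative results. Megiddo and Shub [12] showed that affine scaling trajectories starting close to the boundary can pass near exponentially many vertices. Chen, Li and So [5] showed that Bregman methods can stall for arbitrarily long. Their convex examples start near the boundary, and their example with a well-placed start is nonconvex. Mascarenhas [11] and Muramatsu [13] gave examples in which affine scaling with nonvanishing steps fails, in linear and semidefinite programming respectively. Allamigeon et al. [1] proved an exponential lower bound for path-following methods, using data of widely separated magnitudes. We know of no iteration lower bound for the method of [10] that reflects its barrier term.

In this paper we show that the barrier term can make the difference between polynomial and non-elementary complexity. Let $t_k=ck^{-a}$ for large $k$. Let $N(n,\epsilon)$ be the worst-case number of iterations that the barrier-free method, started at the analytic center, needs to reach relative accuracy $\epsilon$ in at most $n$ variables. Write $\mathrm{tow}_0(s)=s$ and $\mathrm{tow}_{i+1}(s)=2^{\mathrm{tow}_i(s)}$. For $n\ge12$, $m=\lfloor n/4\rfloor-1$ and $\epsilon$ small enough, we prove the following bounds on $N(n,\epsilon)$.

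| Stepsizes | Lower bound | Upper bound |
|---|---|---|
| $a<\frac12$ | $\mathrm{tow}_{m-2}(1/\epsilon)$ | $\mathrm{tow}_{O(n^2)}(1/\epsilon)$ |
| $a=\frac12,\ c>1$ | $\epsilon^{-\gamma^{m-1}}$, for any fixed $\gamma\in(1,c^2)$ | $\epsilon^{-n^{O(n^2)}}$ |
| $a=\frac12,\ c=1$ | $\epsilon^{-2m+o(1)}$ | $\exp\big(O(\frac n\epsilon\log\frac2\epsilon)\big)$ |
| $a=\frac12,\ c<1$ | $\epsilon^{-2(1-c^{2m})/(1-c^2)+o(1)}$ | $O\big((\frac n\epsilon\log\frac2\epsilon)^{2/(1-c^2)}\big)$ |
| $a>\frac12$ | not considered | $O\big((\frac n\epsilon\log\frac2\epsilon)^{1/(1-a)}\big)$ |

Constants depend on the stepsize sequence, and $o(1)$ refers to $\epsilon\to0$ with $n$ fixed. In the first two rows, the required smallness of $\epsilon$ does not depend on $n$. The hard objectives are maxima of fewer than $n/2$ affine functions, and the lower bounds hold for every choice of subgradients. With a suitable barrier parameter, the method needs only $(n/\epsilon)^{\max\{1/a,\,1/(1-a)\}}$ iterations, up to logarithmic factors, for every $c$.

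Two features of the table may be unexpected. The stepsize $1/\sqrt k$ lies exactly on the border of polynomial behavior, its constant included. Moreover, the tower is the right type of growth, since there is an upper bound of the same type that involves no condition number.

Factors of the form $\exp(C\sum t_k^2)$, which underlie our bounds, are familiar from stochastic approximation; see Bach and Moulines [2]. Our construction attains the best constant $C=1/2$ in the limit, and feeds the resulting factor into itself $\Omega(n)$ times.

Section 2 describes the method. The lower bounds are proved in Section 3 and the polynomial upper bounds in Section 4. Section 5 bounds the number of iterations in the remaining cases, and Section 6 contains some final remarks.

## 2 The affine scaling subgradient method

Let $e$ be the all-one vector, $X=\mathrm{diag}(x)$, and $P_{AX}$ the orthogonal projection onto the null space of $AX$. Fix $\mu\ge0$. At a positive point $x=x^{(k)}\in F$, the method of [10] picks $\bar d\in\partial f(x)$ and sets

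$$d=\bar d-\mu X^{-1}e,\qquad p=\frac{P_{AX}Xd}{\|P_{AX}Xd\|},\qquad x^{(k+1)}=X(e-t_kp).\tag{2.1}$$

Equivalently, the step $\Delta x$ minimizes $d^T\Delta x$ subject to $A\Delta x=0$ and $\|X^{-1}\Delta x\|\le t_k$. The method stops if $P_{AX}Xd=0$. We call it *barrier-free* if $\mu=0$. A prime will mark quantities at the next iterate.

Throughout, $x^{(0)}$ is the analytic center, that is, the maximizer of $\sum_i\log x_i$ over $F$. We fix a sequence of stepsizes with

$$0<t_k<1\ \text{ for all }k\ge0,\qquad t_k=ck^{-a}\ \text{ for all large }k,\tag{2.2}$$

where $c>0$ and $0<a<1$. Every such sequence is admissible in [10]. The letter $C$ denotes positive constants that depend only on this sequence.

Let $f^*=\min_Ff$ and $V=\max_Ff-f^*>0$. For $0<\epsilon\le1/2$, a point $x\in F$ is called *$\epsilon$-optimal* if $f(x)-f^*\le\epsilon V$. For $n\ge2$, let $N(n,\epsilon)$ be the supremum of the index of the first $\epsilon$-optimal iterate of the barrier-free method. The supremum is over all problems (P) with at most $n$ variables and all choices of subgradients.

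The following fact explains the choice of $V$ as the unit.

**Lemma 2.1** *If $x\in F$ is positive and $\bar d\in\partial f(x)$, then $\|P_{AX}X\bar d\|\le V$.*

PROOF. Suppose that the projection is nonzero, and let $\bar p$ be its normalization. Then $x+X\bar p\in F$, and the subgradient inequality gives $f(x+X\bar p)\ge f(x)+\|P_{AX}X\bar d\|$. □

## 3 Lower bounds

In this section $\mu=0$ and $a\le1/2$.

The basic effect is visible for $|x_1-x_2|$ on $\Re^2_+$. While the iterates zigzag across the diagonal, each step multiplies $1/x_1+1/x_2$ by about $1+t_k^2/2$, so they drift towards the vertex. A force of relative size $\theta$ pulling them away from it has little effect until $t_k$ is of order $\theta$. We use this waiting time to push a second block of variables very close to its boundary, where an even smaller $\theta$ takes effect, and then repeat.

Fix $\kappa\in[1/4,1/2)$. Let $\eta>0$ be sufficiently small in terms of $\kappa$. In the lemmas of this section, $O(\cdot)$ hides absolute constants only. Put $C_0=8\exp(3/c^2)$, and choose $k_1\ge1$ such that for all $k\ge k_1$,

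$$t_k=ck^{-a}\le\eta,\quad t_{k+1}\ge0.8\,t_k,\quad k^a\exp(k)\le C_0c\eta\,8^k,\quad 16C_0^2(k^a+2)t_k^2\le\eta.\tag{3.1}$$

Put $\lambda=8\epsilon$, and let $\epsilon$ be so small that

$$\lambda\le\eta^2,\qquad\lambda\le\prod_{k<k_1}(1-t_k),\qquad(c\eta^2/\lambda)^{1/a}\ge2k_1.\tag{3.2}$$

None of these choices depends on the number $m\ge1$ of stages introduced next.

The feasible set is a product of blocks $j=0,\dots,m$. Block $j$ has four nonnegative variables, subject to

$$x_{j1}+x_{j2}+x_{j3}+x_{j4}=4,\qquad x_{j1}-x_{j2}=\theta_j(x_{j3}-x_{j4}).$$

Here $\theta_0=1$, and $\theta_1,\dots,\theta_m>0$ will be chosen below. We parametrize the block by $(z_j,v_j)$:

$$x_{j1}=v_j+\theta_jz_j,\quad x_{j2}=v_j-\theta_jz_j,\quad x_{j3}=2-v_j+z_j,\quad x_{j4}=2-v_j-z_j.$$

The analytic center is $x=e$, where $z_j=0$ and $v_j=1$ for all $j$.

Let $\beta_i=8^{-i^{1/a}}$, so that $\beta_{i+1}\le\beta_i/8$ and $\sum_{i\ge1}\beta_i\le1/7$. Define

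$$G_0=v_0+\lambda\sum_{i=1}^m\beta_iv_i,\qquad G_j=|z_j|-\lambda v_j+\lambda\sum_{i=j+1}^m\beta_iv_i\quad(1\le j\le m).$$

We shall choose times $0=k_0<k_1<\dots<k_{m+1}$. *Stage $j$* consists of the iterations $k_j\le k<k_{j+1}$, and it uses the gradient of $G_j$. The derivative of $|z_j|$ is taken to be $\sigma=1$ if $z_j\ge0$ and $\sigma=-1$ otherwise. Lemma 3.6 will show that a single convex function produces all these gradients, in the manner of a resisting oracle [14].

In the coordinates $\xi=(z_j,v_j)_j$, let $g$ be the gradient and $M$ the matrix of the quadratic form $\|X^{-1}\Delta x\|^2$. The step is

$$\Delta\xi=-h_kM^{-1}g,\qquad h_k=t_k\,(g^TM^{-1}g)^{-1/2}.\tag{3.3}$$

Put $H_k=\sum_{l<k}h_l$. The matrix $M$ is block diagonal, so blocks $i<j$ do not move in stage $j$. We call a block *waiting* if it has $z=0$ and $v\le1$, and its part of $g$ is $(0,\pi)$ with $\pi>0$.

**Lemma 3.1** *A waiting block keeps $z=0$ and satisfies*

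$$h_k\pi/4\le1/v'-1/v\le2h_k\pi.$$

*It contributes at most $(\pi v)^2/2$ to $g^TM^{-1}g$. Neither this contribution nor the motion of the block depends on its parameter $\theta$.*

PROOF. At $z=0$ the block of $M$ is diagonal. Its $v$-entry is $2/v^2+2/(2-v)^2$, which lies in $[2/v^2,4/v^2]$. Hence $\Delta z=0$ and $h_k\pi v^2/4\le-\Delta v\le h_k\pi v^2/2$. Also $2(\Delta v/v)^2\le t_k^2<1$, so $v/4\le v'\le v$. The claims follow. □

Thus block $i\ge1$ waits until time $k_i$, and $1/v_i^{(k)}\ge1+\lambda\beta_iH_k/4$ until then. Comparing the increments of neighboring blocks as well, we get for $k\le k_i$

$$\lambda\beta_iv_i^{(k)}\le\min\{\lambda\beta_i,\,4/H_k\},\qquad v_i^{(k)}\le v_{i+1}^{(k)}\ \ (i<m).\tag{3.4}$$

The iterates up to time $k_j$ do not depend on $\theta_j,\dots,\theta_m$. Once $k_j$ is known, we may therefore define

$$\theta_j=v_j^{(k_j)}/\eta,\qquad K_j=\big\lfloor(c\eta/(\lambda\theta_j))^{1/a}\big\rfloor+1\qquad(j\ge1).\tag{3.5}$$

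Put $K_0=k_1$. Then $K_1\ge(c\eta^2/\lambda)^{1/a}\ge2K_0$. Moreover, $\lambda\theta_j\le\eta t_k$ for $k_1\le k<K_j$, and the reverse inequality holds at $k=K_j$.

Suppose that $j\ge1$ and that $k_j\le K_{j-1}<K_j$ have been defined. We run stage $j$ provisionally until time $K_j$, and decide afterwards where to cut it off. Dropping the index $j$ from the variables of block $j$, write

$$r=\frac{\theta z}{v},\qquad w=\frac v\theta,\qquad\psi^2=\sum_{i>j}(\lambda\beta_iv_i)^2,$$

$$Y=Y(z,v)=\frac12\Big(\frac1{x_1}+\frac1{x_2}-\frac1{x_3}-\frac1{x_4}+1\Big).$$

Thus $z=wr$. At time $k_j$ we have $r=0$ and $w=\eta$.

**Lemma 3.2** *Let $|r|\le\eta$, $w\le2\eta$, $v\le1.1$ and $\lambda\theta\le1$. Then $1/4\le vY\le1+2r^2$. If $Y(z,v)\ge Y(0,u)$ for some $0<u\le1$, then*

$$v\le(1+2r^2)u\qquad\text{and}\qquad\lambda(v-u)\le|z|/2.$$

PROOF. We have $vY(0,v)=1-v^2/(2(2-v))\in[1/4,1]$ and

$$Y(z,v)-Y(0,v)=\frac{r^2}{v(1-r^2)}-\frac{w^2r^2}{(2-v)((2-v)^2-z^2)}\in\Big[0,\frac{2r^2}v\Big].$$

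This proves the first claim. For the second we may assume $v>u$. Then

$$1/u-1/v\le Y(0,u)-Y(0,v)\le2r^2/v,$$

so $v\le(1+2r^2)u$. Finally, $\lambda(v-u)\le2\lambda r^2v=2\lambda\theta|r||z|\le|z|/2$. □

We will show that the following relations hold throughout the stage:

$$|r|\le t_k,\qquad v\le(1+2r^2)v^{(k_j)},\qquad\psi^2\le\eta w^2.\tag{3.6}$$

They imply the hypotheses in the first sentence of Lemma 3.2.

**Lemma 3.3** *Let $k_j\le k<K_j$ and $t=t_k$, and suppose that (3.6) holds at time $k$. Then $|r'|\le t_{k+1}$, $v'=(1+O(\eta^2))v$, and*

$$h_k=(\sqrt2+O(\eta))\frac tw,\qquad Y'-Y=\Big(\frac12+O(\eta)\Big)\frac{t^2}v.$$

PROOF. Put $\zeta=\Delta z/w$ and $\nu=\Delta v/v$. The relative changes $\rho_i=\Delta x_i/x_i$ in block $j$ are

$$\rho_1=\frac{\nu+\zeta}{1+r},\quad\rho_2=\frac{\nu-\zeta}{1-r},\quad\rho_3=\frac{w\zeta-v\nu}{2-v+z},\quad\rho_4=\frac{-w\zeta-v\nu}{2-v-z}.$$

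In the variables $(\zeta,\nu)$, the form $\sum\rho_i^2$ has matrix $\mathrm{diag}(2,\,2+2v^2/(2-v)^2)+O(\eta)$. The gradient in these variables is $w(\sigma,-\lambda\theta)$, where $\lambda\theta\le\eta t$. So block $j$ contributes $(1/2+O(\eta))w^2$ to $g^TM^{-1}g$. The waiting blocks contribute at most $\psi^2/2\le\eta w^2/2$. This gives the formula for $h_k$, and

$$\zeta=-\sigma t\,(1/\sqrt2+O(\eta)),\qquad\nu=O(\eta t).$$

The estimate for $v'$ follows. Since $0\le\sigma r\le t$, we also get $|r'|=|r+\zeta|/(1+\nu)\le0.8t\le t_{k+1}$.

The $v$-row of the equation $M\Delta\xi=-h_kg$ reads

$$\frac{\rho_1}{x_1}+\frac{\rho_2}{x_2}-\frac{\rho_3}{x_3}-\frac{\rho_4}{x_4}=\lambda h_k.$$

Together with $1/x_i'-1/x_i=-\rho_i/x_i+\rho_i^2/x_i'$, it yields the identity

$$2(Y'-Y)=-\lambda h_k+\frac{\rho_1^2}{x_1'}+\frac{\rho_2^2}{x_2'}-\frac{\rho_3^2}{x_3'}-\frac{\rho_4^2}{x_4'}.$$

For $i=1,2$ we have $\rho_i^2=(1/2+O(\eta))t^2$ and $x_i'=(1+O(\eta))v$. For $i=3,4$ we have $\rho_i=O(\eta t)$ and $x_i'\ge1/2$. Lastly,

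$$\lambda h_k=O(\lambda\theta t/v)=O(\eta t^2/v).\tag{3.7}$$

Substitution completes the proof. □

For small $\eta$, Lemmas 3.2 and 3.3 give

$$h_k\ge t/w,\qquad\exp(\kappa t^2)\,Y\le Y'\le Y+t^2/v\le(1+4t^2)Y.\tag{3.8}$$

We write $Y_k$ and $w_k$ for the values at time $k$.

**Lemma 3.4** *For $k_j\le k\le K_j$ the relations (3.6) hold, and so do the following:*

*(i) If $Y_k>2Y_{k_j}$, then $H_k\ge1/(C_0t_kw_k)$.*

*(ii) $\lambda(v_j^{(k)}-v_j^{(k_j)})\le|z_j^{(k)}|/2$.*

*(iii) If $j<m$, then $\lambda(v_j^{(k)}-v_{j+1}^{(k)})\le|z_j^{(k)}|/2$.*

PROOF. We use induction on $k$, assuming (3.6) at all earlier times of the stage. By Lemma 3.3, or trivially if $k=k_j$, we have $|r|\le t_k$ and $v\le(1+O(\eta^2))v^{(k_j)}$ at time $k$. So Lemma 3.2 applies. By (3.8), $Y_k\ge Y(0,v^{(k_j)})$. This gives the second relation of (3.6), and also (ii).

For (iii), note that $Y_{k_j}\ge Y(0,v_{j+1}^{(k_j)})$ by (3.4). In each iteration, $Y(0,v_{j+1})$ increases by at most twice the increase of $1/v_{j+1}$. By Lemma 3.1 this is at most $4\lambda\beta_{j+1}h$, which by (3.7) is less than the increase of $Y$. Hence $Y_k\ge Y(0,v_{j+1}^{(k)})$, and Lemma 3.2 gives (iii).

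For (i), let $l$ be the last index in $[k_j,k)$ with $Y_l\le Y_k/2$. Then $Y_k<2Y_{l+1}\le4Y_l$. By (3.8) and $a\le1/2$,

$$c^2\log(k/l)\le\sum_{i=l}^{k-1}t_i^2\le\frac{\log4}\kappa<6.$$

Therefore $t_l\le\exp(3/c^2)\,t_k$. From (3.8) we also have $h_i\ge\theta(Y_{i+1}-Y_i)/t_i$. Summing over $l\le i<k$ gives

$$H_k\ge\frac{\theta Y_k}{2t_l}\ge\frac1{8w_kt_l}\ge\frac1{C_0t_kw_k}.$$

It remains to bound $\psi$. If $Y_k\le2Y_{k_j}$, then Lemma 3.2 gives $v\ge v^{(k_j)}/8$, so $w_k\ge\eta/8$. In this case $\psi^2\le\lambda^2/63\le\eta w_k^2$ by (3.2).

Otherwise put $\omega=4C_0t_kw_k$. By (i) and (3.4), $\lambda\beta_iv_i\le\min\{\beta_i,\omega\}$ for $i>j$. By (3.8),

$$1/w_k\le4\theta Y_k\le4\theta Y_{k_j}\exp(k)\le4\exp(k)/\eta.$$

Hence $\omega\ge8^{-k}$ by (3.1), and at most $k^a$ indices $i$ have $\beta_i>\omega$. The other $\beta_i$ decrease geometrically. Using (3.1) again, we obtain $\psi^2\le(k^a+2)\omega^2\le\eta w_k^2$. □

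We now decide where stage $j$ ends. For $j=m$, put $k_{m+1}=K_m$. For $1\le j<m$, consider

$$W_j=G_{j+1}-G_j=|z_{j+1}|-|z_j|+\lambda v_j-\lambda(1+\beta_{j+1})v_{j+1}.$$

Let $k_{j+1}$ be the first index in $[0,K_j]$ at which $W_j$ attains its maximum along the provisional run. Put

$$E_j=\exp\Big(\kappa\sum_{k=K_{j-1}}^{K_j-1}t_k^2\Big),\qquad q_j=\frac{\beta_{j+1}^2E_j}{C_1},\qquad C_1=\frac{288\,C_0}\eta.$$

**Lemma 3.5** *If $q_j\ge1$, then $k_j<k_{j+1}\le K_j$ and $K_{j+1}\ge2q_j^{1/a}K_j$.*

PROOF. Write $K=K_j$ and $\beta=\beta_{j+1}$. By (3.8), $Y_K\ge E_jY_{k_j}>2Y_{k_j}$. Lemma 3.2 then gives $w_K\le8\eta/E_j$. Since $t_K\le\lambda\theta_j/\eta$, it follows that $t_Kw_K\le8\lambda\theta_j/E_j$. Using $|z_j^{(K)}|\le t_Kw_K$, (3.4) and Lemma 3.4(i), we find

$$W_j(x^{(K)})\ge-t_Kw_K-\frac8{\beta H_K}\ge-\frac{9C_0t_Kw_K}\beta\ge-\frac{72C_0\lambda\theta_j}{\beta E_j}.$$

On the other hand, $W_j(x^{(k)})\le-\lambda\beta v_{j+1}^{(k)}$ for all $k\le K$. For $k\le k_j$ this follows from (3.4), and for larger $k$ from Lemma 3.4(iii). Evaluating at the maximizer $k_{j+1}$ gives

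$$\theta_{j+1}=\frac{v_{j+1}^{(k_{j+1})}}\eta\le\frac{72C_0\theta_j}{\eta\beta^2E_j}=\frac{\theta_j}{4q_j}.$$

In particular $v_{j+1}^{(k_{j+1})}<v_j^{(k_j)}\le v_{j+1}^{(k_j)}$. As $v_{j+1}$ decreases with $k$, this forces $k_{j+1}>k_j$. Finally, (3.5) gives $K_{j+1}\ge\frac12(4q_j)^{1/a}K_j\ge2q_j^{1/a}K_j$. □

So the construction continues as long as $q_j\ge1$. We next supply the objective function.

**Lemma 3.6** *Suppose that $q_j\ge1$ for $1\le j<m$. Then there is a maximum $f$ of $2m+1$ affine functions for which the barrier-free method produces $x^{(0)},\dots,x^{(K_m)}$, whatever subgradients it chooses. None of these points is $\epsilon$-optimal.*

PROOF. Put $W_0=G_1-G_0=|z_1|-v_0-\lambda(1+\beta_1)v_1$, and let $\tau_j=W_j(x^{(k_{j+1})})$ for $0\le j<m$. We claim that along the final run,

$$W_j(x^{(k)})<\tau_j\ \ (k<k_{j+1}),\qquad W_j(x^{(k)})\ge\tau_j\ \ (k\ge k_{j+1}).\tag{3.9}$$

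For $j\ge1$, the first inequality holds by the choice of $k_{j+1}$. For $j=0$ it holds because $v_0$ and $v_1$ decrease strictly in stage 0. From time $k_{j+1}$ on, block $j$ is at rest, so

$$W_j(x^{(k)})-\tau_j=|z_{j+1}^{(k)}|-\lambda(1+\beta_{j+1})\big(v_{j+1}^{(k)}-v_{j+1}^{(k_{j+1})}\big).$$

This is nonnegative for $k\le k_{j+2}$ by Lemma 3.4(ii), and it stays constant afterwards. This proves (3.9).

Define

$$\hat f=\max_{0\le j\le m}\,(G_j-\tau_0-\dots-\tau_{j-1}).$$

List its affine pieces by increasing $j$, with $\sigma=-1$ before $\sigma=1$. By (3.9), the piece used in iteration $k<K_m$ is the last one in the list that attains $\hat f(x^{(k)})$. Add small, strictly increasing constants from $[0,\lambda/10]$ to the pieces, and let $f$ be the new maximum. If the constants are small enough, the piece used is the unique maximal one at each of these finitely many iterates. So $f$ is differentiable there, with the prescribed gradient.

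Let $\hat x\in F$ be the point with all $z_i=0$, with $v_0=0$, and with $v_i=2$ for $i\ge1$. Then $G_0(\hat x)\le2\lambda/7$ and $G_j(\hat x)\le-12\lambda/7$ for $j\ge1$. At every iterate, $G_0\ge v_0\ge\lambda$ by (3.2), and $G_j\ge-1.1\lambda$ for $j\ge1$. Hence $\hat f(x^{(k)})-\hat f(\hat x)\ge0.6\lambda$, and

$$f(x^{(k)})-f^*\ge\lambda/2=4\epsilon.$$

Each $G_j$ varies by at most 3 on $F$, so $V<4$. □

Solving the recursion of Lemma 3.5 gives our main result.

**Theorem 3.1** *Assume (2.2). Let $n\ge12$ and $m=\lfloor n/4\rfloor-1$.*

*(i) If $a<1/2$, there is $\epsilon_0>0$, independent of $n$, such that $N(n,\epsilon)\ge\mathrm{tow}_{m-2}(1/\epsilon)$ for $\epsilon\le\epsilon_0$.*

*(ii) If $a=1/2$ and $1<\gamma<c^2$, there is $\epsilon_0>0$, independent of $n$, such that $N(n,\epsilon)\ge\epsilon^{-\gamma^{m-1}}$ for $\epsilon\le\epsilon_0$.*

*(iii) If $a=1/2$, then for every $c>0$,*

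$$\liminf_{\epsilon\to0}\frac{\log N(n,\epsilon)}{\log(1/\epsilon)}\ge2\,(1+c^2+\dots+c^{2(m-1)}).$$

PROOF. The construction has $4(m+1)\le n$ variables. By Lemma 3.6, it suffices to verify that $q_j\ge1$ for $j<m$ and to bound $K_m$ from below.

Let $a<1/2$, and put $s=1-2a$ and $\kappa=1/4$. Suppose that $K_i\ge2K_{i-1}$ for $1\le i\le j$, which is true for $j=1$. Then $\log E_j\ge c^2K_j^s/8$ and $K_j\ge2^{j-1}K_1$. If $\epsilon$ is small, then $K_1$ is large, and uniformly in $j$,

$$\log q_j\ge c^2K_j^s/8-2(j+1)^{1/a}\log8-\log C_1\ge c^2K_j^s/16.$$

So the construction continues, with $K_{j+1}\ge2K_j$ and $K_{j+1}\ge\exp(c^2K_j^s/16)$. For small $\epsilon$, the numbers $L_j=K_j^{s/2}$ therefore satisfy $L_1\ge\log_2(1/\epsilon)$ and $L_{j+1}\ge2^{L_j}$. Hence $K_m\ge L_m\ge\mathrm{tow}_{m-2}(1/\epsilon)$, which proves (i).

Let $a=1/2$. Take any $\gamma\in(0,c^2)$ and choose $\kappa$ with $2\kappa c^2\ge\gamma$. Put $\ell_j=\log(K_j/K_{j-1})$, so that $\log E_j\ge\gamma\ell_j/2$. There is a constant $C_2$, independent of $j$, $m$ and $\epsilon$, with

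$$\ell_1\ge2\log(1/\epsilon)-C_2,\qquad2\log q_j\ge\gamma\ell_j-C_2j^2.$$

Lemma 3.5 gives $\ell_{j+1}\ge2\log q_j$ whenever $q_j\ge1$. By induction, the construction reaches stage $j$ and

$$\ell_j\ge\gamma^{j-1}\Big(2\log(1/\epsilon)-C_2-C_2\sum_{i<j}i^2\gamma^{-i}\Big),$$

as long as the right-hand side is nonnegative.

If $\gamma>1$, the series converges. The bracket is then at least $\log(1/\epsilon)$ for all $j$ and all small $\epsilon$. This proves (ii), since $\log K_m\ge\ell_m$. For (iii), fix $m$, use $\log K_m\ge\ell_1+\dots+\ell_m$, and let first $\epsilon\to0$ and then $\gamma\uparrow c^2$. □

## 4 Polynomial upper bounds

The method is invariant under positive diagonal scalings of $x$, so we may assume $x^{(0)}=e$. The optimality condition for the analytic center then gives $e^Tx=n$ on $F$. We consider two cases: $\mu=0$ and $\mu=\epsilon V/(4n)$. Let $K$ be the index of the first $\epsilon$-optimal iterate. A priori $K$ may be infinite.

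We measure the Bregman distance of the logarithmic barrier to a shifted minimizer, a standard device (cf. [6, Section 3.2]). Let $x^*$ minimize $f$ over $F$, and put

$$y=(1-\tfrac\epsilon2)x^*+\tfrac\epsilon2e,\qquad u=X^{-1}y,\qquad U=e^Tu,\qquad D=\sum_{i=1}^n(u_i-\log u_i).$$

Let $\Lambda=\log(2/\epsilon)\ge1$. From $\log u_i\le u_i/2$, $y_i\ge\epsilon/2$ and $\sum\log x_i\le0$ we obtain

$$n\le D,\qquad U\le2D,\qquad D\le U+n\Lambda.\tag{4.1}$$

For $k<K$ we have $\bar d^T(x-y)\ge f(x)-f(y)\ge\epsilon V/2$. In the case $\mu>0$ this gives $d^T(x-y)\ge\mu(n+U)$. In both cases the direction $p$ is therefore defined. Put

$$\delta=p^T(e-u)=\frac{d^T(x-y)}{\|P_{AX}Xd\|}.$$

By Lemma 2.1, the denominator is at most $V+\mu\sqrt n$. Hence

$$\delta\ge\frac\epsilon2\ \ \text{ if }\mu=0,\qquad\delta\ge\frac{\epsilon(n+U)}{8n}\ \ \text{ if }\mu=\frac{\epsilon V}{4n}.\tag{4.2}$$

Fix $\bar k\ge1$ such that $t_k=ck^{-a}\le1/3$ for $k\ge\bar k$. We may assume $K>\bar k$.

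**Lemma 4.1** *For $\bar k\le k<K$ and $t=t_k$,*

$$D'-D\le-t\delta+\frac{t^2}{1-t}\sum_iu_ip_i^2\le-\frac{t\delta}2+\frac{t^2}{2(1-t)}(U+2n).$$

PROOF. Since $u_i'=u_i/(1-tp_i)$,

$$D'-D=\sum_iu_i\Big(tp_i+\frac{t^2p_i^2}{1-tp_i}\Big)+\sum_i\log(1-tp_i).$$

The first inequality follows from $\log(1-tp_i)\le-tp_i$.

For the second, regard $u/U$ as a probability distribution. As $\|p\|=1$, the entries of $p$ lie in an interval of length $\sqrt2$, so their variance is at most $1/2$. Also $|u^Tp|\le U$ and $u^Tp=e^Tp-\delta$. Thus

$$\sum_iu_ip_i^2\le\frac U2+\frac{(u^Tp)^2}U\le\frac U2+n+\delta.$$

Now use $t/(1-t)\le1/2$. □

The constant $1/2$ in the variance bound is the one approached by $\kappa$ in Section 3. To keep it intact, we use the potential $\Phi=D+n\log(D/n)+8n$. Let

$$\Pi_k=\prod_{l=\bar k}^{k-1}\Big(1+\frac{t_l^2}{2(1-t_l)}\Big).$$

**Lemma 4.2** *For finite $k$ with $\bar k\le k\le K$,*

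$$\frac{\Phi_k}{\Pi_k}+\frac12\sum_{l=\bar k}^{k-1}\frac{t_l\delta_l}{\Pi_{l+1}}\le Cn\Lambda.$$

PROOF. By concavity of the logarithm and (4.1),

$$U\le D+n\log(U/n)\le D+n\log(D/n)+n.$$

Since $D\ge n$, it follows that $(1+n/D)(U+2n)\le\Phi$. As a function of $D$, the potential $\Phi$ is concave with derivative $1+n/D\ge1$. So Lemma 4.1 gives

$$\Phi'\le\Big(1+\frac{t^2}{2(1-t)}\Big)\Phi-\frac{t\delta}2.$$

Divide by $\Pi_{l+1}$ and sum. Initially $U=n$, and $U$ grows by a bounded factor in the first $\bar k$ iterations. Hence $\Phi_{\bar k}\le Cn\Lambda$ by (4.1). □

**Theorem 4.1** *Assume (2.2), and put $Q=(n/\epsilon)\log(2/\epsilon)$. Then*

$$N(n,\epsilon)\le\begin{cases}CQ^{1/(1-a)}&\text{if }a>1/2,\\ CQ^{2/(1-c^2)}&\text{if }a=1/2,\ c<1,\\ \exp(CQ)&\text{if }a=1/2,\ c=1.\end{cases}$$

*Moreover, $N(n,\epsilon)$ is bounded by a polynomial in $n$ and $1/\epsilon$ if and only if $a>1/2$, or $a=1/2$ and $c<1$.*

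PROOF. By Lemma 4.2 and (4.2), $\sum_{\bar k\le l<K}t_l/\Pi_{l+1}\le CQ$. If $a>1/2$, then $\Pi_l\le C$. If $a=1/2$, then $\Pi_l\le Cl^{c^2/2}$, because $\sum t_l^3<\infty$. The three bounds follow by summation. Theorem 3.1 excludes a polynomial bound in all other cases. For $a=1/2$ and $c=1$, this is because the exponent $2m$ in part (iii) is unbounded. □

For $a=1/2$ and $c<1$, the exponent in Theorem 3.1(iii) tends to $2/(1-c^2)$ as $n\to\infty$. So this exponent of $1/\epsilon$ cannot be lowered in a bound valid for all $n$.

With the barrier term, $\delta$ grows in proportion to $U$ and eventually absorbs the error term in Lemma 4.1.

**Theorem 4.2** *Assume (2.2), and let $\mu=\epsilon V/(4n)$. Started at the analytic center, the method reaches an $\epsilon$-optimal point within*

$$C\,(n/\epsilon)^{\max\{1/a,\,1/(1-a)\}}\,\big(\log(n/\epsilon)\big)^{2/(1-a)}$$

*iterations.*

PROOF. Let $k^*\le C(n/\epsilon)^{1/a}$ be the first index $k\ge\bar k$ with $t_k\le\epsilon/(48n)$. We may assume $K>k^*$. For $k^*\le k<K$, Lemma 4.1, (4.2) and (4.1) give

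$$D'-D\le-\frac{\epsilon t_k}{32n}(n+U)\le-\frac{\epsilon t_k}{32n\Lambda}D.$$

By Lemma 4.2, $D_{k^*}\le Cn\Lambda\Pi_{k^*}$, while always $D\ge n$. Therefore

$$\sum_{k^*\le k<K}t_k\le\frac{32n\Lambda}\epsilon\log(C\Lambda\Pi_{k^*}).$$

Since $\log\Pi_{k^*}\le C(n/\epsilon)^{\max\{1/a-2,\,0\}}\log(n/\epsilon)$, we conclude that

$$K^{1-a}\le C(n/\epsilon)^{\max\{1/a-1,\,1\}}\log^2(n/\epsilon).\qquad\square$$

## 5 Upper bounds for the remaining stepsizes

Let $\mu=0$ and $a\le1/2$, and keep the notation of Section 4. The example of Section 3 spends one scale of its data in each stage. We show that any matrix has only $O(n^2)$ widely separated scales, and that the method finishes once it meets a large gap between them. Counting scales to remove a condition number is reminiscent of the layered steps of Vavasis and Ye [18].

Let $r$ be the dimension of the null space of $A$, and let the columns of $B\in\Re^{n\times r}$ be a basis of it. Write $B_I$ for the submatrix with row set $I$. Choose an $r$-set $I_0$ maximizing $|\det B_I|$, and change the basis so that $B_{I_0}$ is the identity. Every nonzero minor of $B$ then equals an $r\times r$ minor up to sign. So all minors, and in particular all entries, have absolute value at most 1.

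The next lemma uses the pigeonhole argument known from Siegel's lemma.

**Lemma 5.1** *Let $J=n^2$ and $q=n^6$. There are no nonzero $r\times r$ minors $P_1,\dots,P_J$ of $B$ with $|P_1|\le1/2$ and $|P_{i+1}|\le|P_i|^q$ for all $i<J$.*

PROOF. Suppose that such minors exist. Regard them as integer polynomials in the $s=r(n-r)\le n^2/4$ entries outside $B_{I_0}$. Each has degree at most $n$, and the absolute values of its coefficients sum to at most $n^n$.

Consider the $q^J$ products $P^\alpha=\prod_iP_i^{\alpha_i}$ with $0\le\alpha_i<q$, and put $\Theta=nJq=n^9$. A sum of some of these products has degree less than $\Theta$. It is therefore described by at most $\Theta^s$ integer coefficients, each of absolute value at most $q^Jn^\Theta$. Since $s+1\le n^2/2$, the number of different sums is at most

$$\big(n^{3\Theta}\big)^{\Theta^s}\le2^{3(\log_2n)\,n^{9n^2/2}}<2^{q^J}.$$

So two different subsets have the same sum. This gives an identity $\sum_\alpha c_\alpha P^\alpha=0$ with $c_\alpha\in\{-1,0,1\}$ not all zero.

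Evaluate the identity at $B$, and order the $\alpha$ by the value of $\sum_i\alpha_iq^{i-1}$. The ratio of each $|P^\alpha|$ to its predecessor has the form

$$|P_{i+1}|\Big/\prod_{l\le i}|P_l|^{q-1}$$

for some $i\ge0$. By induction on $i$, this is at most $|P_1|\le1/2$. So the first nonzero term of the identity is larger in absolute value than the sum of all later ones, a contradiction. □

We also need the representation of weighted least squares solutions due to Dikin [8] and Ben-Tal and Teboulle [3]. For positive $x$ and $g\in\Re^r$, it states that

$$X^{-2}B(B^TX^{-2}B)^{-1}g=\sum_I\pi_Is^I.\tag{5.1}$$

Here $I$ runs over the $r$-sets with $\det B_I\ne0$. The vector $s^I$ equals $B_I^{-T}g$ on $I$ and vanishes elsewhere. The weights $\pi_I$ sum to 1 and are proportional to $(\det B_I)^2\prod_{i\in I}x_i^{-2}$.

For $R\ge n/\epsilon$, let $k^*(R)\le CR^{3/a}$ be the first index $k\ge\bar k$ with $t_k\le1/(16R^3)$. Define

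$$\Gamma(R)=R^{C_3}\ \text{ if }a=1/2,\qquad\Gamma(R)=\exp(R^{C_3})\ \text{ if }a<1/2.$$

By Lemma 4.2, we can choose $C_3$, depending only on the stepsizes, so that $\Gamma(R)\ge\max\{R,k^*(R)\}$, and so that $D_{k^*(R)}\le\Gamma(R)$ whenever $k^*(R)\le K$.

**Lemma 5.2** *Let $R\ge n/\epsilon$ and $\Gamma=\Gamma(R)$. If no $r\times r$ minor of $B$ has absolute value in $(\Gamma^{-n^6},1/R]$, then $K\le\Gamma^C$.*

PROOF. Write $k^*=k^*(R)$. Consider an iteration $k^*\le k<K$ with $D\le\Gamma$. Then $x_i=y_i/u_i\ge\epsilon/(4\Gamma)$, and so $n/x_i\le4R\Gamma\le\Gamma^3$. Also $x_i\le n$. Comparing $\pi_I$ with $\pi_{I_0}\le1$ gives $\pi_I\le(\det B_I)^2\,\Gamma^{6n}$. Treating large and small minors separately, we obtain

$$\sum_I\frac{\pi_I}{|\det B_I|}\le R+2^n\Gamma^{6n-n^6}\le2R.$$

Put $g=B^Td$. The left-hand side of (5.1) is then the vector $s=X^{-1}P_{AX}Xd$, and Cramer's rule gives $\|s\|_\infty\le2nR\|g\|_\infty$.

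If $B^j$ is a column of $B$, then $e\pm B^j\in F$. Hence

$$f(y\pm\tfrac\epsilon2B^j)\le f^*+\epsilon V/2<f(x).$$

The subgradient inequality now yields $d^T(x-y)\ge\frac\epsilon2\|g\|_\infty$. Since $p=Xs/\|Xs\|$ and $e^Ty=n$,

$$\sum_iu_ip_i^2=\frac{\sum_iy_ip_is_i}{\|Xs\|}\le\frac{2n^2R\|g\|_\infty}{\|Xs\|}\le\frac{4n^2R}\epsilon\,\delta\le4R^3\delta.$$

As $t_k\le1/(16R^3)$, the first inequality of Lemma 4.1 gives

$$D'-D\le-t_k\delta/2\le-\epsilon t_k/4.$$

In particular $D'\le\Gamma$, so the argument applies to all $k^*\le k<K$ by induction. Therefore $\sum_{k^*\le k<K}t_k\le4\Gamma/\epsilon$, which implies the claim. □

The two lemmas combine to give the last result.

**Theorem 5.1** *Assume (2.2). If $a=1/2$, then $N(n,\epsilon)\le\epsilon^{-n^{Cn^2}}$. If $a<1/2$, then $N(n,\epsilon)\le\mathrm{tow}_{\lceil Cn^2\rceil}(1/\epsilon)$.*

PROOF. Put $R_1=n/\epsilon$ and $R_{j+1}=\Gamma(R_j)^{n^6}$. Suppose that each interval $(1/R_{j+1},1/R_j]$ with $j\le2n^2$ contains the absolute value of an $r\times r$ minor. Taking one minor from each interval with odd $j$ then contradicts Lemma 5.1. So Lemma 5.2 applies to some $R_j$ with $j\le2n^2$, and $K\le(R_{2n^2+1})^C$.

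If $a=1/2$, then $R_{j+1}=R_j^{C_3n^6}$ and $R_1\le\epsilon^{-n}$. If $a<1/2$, then $R_1\le\mathrm{tow}_n(1/\epsilon)$, and the step from $R_j$ to $R_{j+1}\le\exp(R_j^{C_3+6})$ adds a bounded number of levels to the tower. □

## 6 Concluding remarks

For the stepsizes (2.2) and a start at the analytic center, the barrier-free method reaches every prescribed accuracy. The time it takes, however, is polynomial only if $a>1/2$, or $a=1/2$ and $c<1$. With the barrier term of Frenk, Sturm and Zhang, suitably scaled, it is always polynomial. For $t_k=c/\sqrt k$ the barrier term lowers the exponent of $1/\epsilon$ to 2, and so it helps even when $c<1$.

Our lower bounds are in terms of $n$ and $\epsilon$. They are not tower bounds in the length of the input, since the parameters $\theta_j$ are extremely small. The hard instances also depend on the stepsize sequence and on $\epsilon$.

Two gaps remain. For $a<1/2$, we do not know where the height of the tower lies between $\Omega(n)$ and $O(n^2)$. For the borderline stepsize $1/\sqrt k$, we have shown only that the complexity is superpolynomial and at most $\exp(O((n/\epsilon)\log(2/\epsilon)))$.
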